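# The maximal number of *US*-eigenpairs of symmetric tensors has a growth rate quadratic in the order

Claude

*Autonomous unpublished manuscript*

**Summary**

This paper studies how many unitary symmetric eigenpairs (*US*-eigenpairs) a complex symmetric tensor of order $m\ge3$ and dimension $n\ge2$ can have. Let $U(m,n)$ be the maximal number of Newton-stable *US*-eigenpairs, counted up to equivalence. For fixed $m$, the topological lower bound and the Gaussian average grow like $(m-1)^n$, whereas the Bézout bound grows like $(m-1)^{2n}$. We prove that $U(m,n)\ge\lfloor m/2\rfloor^{2n-6\sqrt n-4}$. This determines $\lim_n U(m,n)^{1/n}$ within a factor of four for every order. If the tensor is not required to be symmetric, we show that the corresponding limit is exactly $(m-1)^2$. We also prove that $U(m,n)\ge2m\lfloor m/4\rfloor^{2n-4}$ for $m\ge4$ and $n\ge3$, which in fixed dimension is within one power of $m$ of the Bézout bound. Exact values are given for $m=3$, and for $n=2$ with $m\ne5$.

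**KEYWORDS**

*US*-eigenpairs, $\mathcal Z$-eigenpairs, symmetric tensors, Newton-stability, Bézout bound, patchworking

## 1 | INTRODUCTION

The *US*-eigenpairs of a complex symmetric tensor describe the critical points of its complex rank-one approximation problem. The largest *US*-eigenvalue determines the geometric measure of entanglement of the associated symmetric state [1,2]. These eigenpairs can be computed by power-type iterations [3]. Zhao et al. [4] instead used a reduction of Zhang and Qi [5] to $\mathcal Z$-eigenpairs of a real tensor of twice the dimension. Their modified normalized Newton method converges locally and cubically to every eigenpair that is Newton-stable in the sense of Jaffe et al. [6], and it is restarted many times in order to list them. In this paper, we ask how long that list can be.

For $\mathcal Z$-eigenpairs the answer is known. Cartwright and Sturmfels [7] obtained the bound $((m-1)^n-1)/(m-2)$, and Kozhasov [8] showed that real symmetric tensors attain it. For *US*-eigenpairs, the doubling of the dimension essentially squares the bound. The estimates of Ni et al. [2] and of Friedland and Wang [9] give

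$$U(m,n)\le B(m,n):=\frac{(m-1)^{2n}-1}{m(m-2)},\tag{1}$$

where $U(m,n)$ is the maximal number of Newton-stable classes. The real tensors produced by the doubling are very special, so the theorem of [8] does not apply to them.

The available evidence suggests that the square might be an artifact. The degree argument of [9] gives only about $(m-1)^n/m$ classes. For Gaussian tensors, the expected number has order $m^{n-1}$ when $n$ is fixed [10], and exponential rate $m-1$ when $m$ is fixed [11]. For $n=2$ the square really is an artifact, because the theorem of Khavinson and Neumann [12,13] replaces the quadratic bound (1) by a linear one. Linear bounds for binary forms also appear in the work of Furchì [14], and Lundberg et al. [15] recently extended the Khavinson–Neumann bound to general polynomials in $z$ and $\bar z$.

We show that in higher dimensions the square is intrinsic. Our main result is that, for all $m\ge3$,

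$$\frac{(m-1)^2}{4}\le\Big\lfloor\frac m2\Big\rfloor^2\le\lim_{n\to\infty}U(m,n)^{1/n}\le(m-1)^2 .$$

For the same eigenvalue equation without symmetry, we prove that the limit equals $(m-1)^2$. Hence any improvement of the exponential rate in (1) would have to use the symmetry. We also show that $U(m,n)$ is at least of order $m^{2n-3}$ for each fixed $n\ge3$. Thus the bound $O(m^{n-1})$, which holds for qubits, already fails for qutrits.

The proof uses a chain of polynomial systems of degree $d$ in which each complex unknown multiplies the number of solutions by almost $d^2$. One factor $d$ comes from the moduli of the unknowns and the other from their phases. The degeneration to binomial systems is Viro's patchworking [16], in the form used by Huber and Sturmfels [17], and the triangulation is Freudenthal's [18]. Separating the real and imaginary parts of an equation to obtain many solutions is an idea from the one-variable constructions of Wilmshurst [19] and Lundberg [20]. The new ingredients are the chain and its transfer to symmetric tensors.

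Section 2 collects definitions and preliminary lemmas. Section 3 gives the construction and proves the lower bounds. Section 4 presents examples with exact counts, and Section 5 states what remains open.

## 2 | PRELIMINARIES

In this section, we describe *US*-eigenpairs as critical points and recall the argument behind (1).

### 2.1 | Definitions and operations

Throughout, $m\ge3$, $n\ge2$ and $\mathbf i=\sqrt{-1}$. We write $\mathbb{CS}^{[m,n]}$ for the complex symmetric tensors of order $m$ and dimension $n$. We identify $\mathcal C\in\mathbb{CS}^{[m,n]}$ with the form $f(z)=\mathcal Cz^m$, so that $\nabla f(z)=m\,\mathcal Cz^{m-1}$. A critical point, or a solution of a system, is called *nondegenerate* if the real Hessian, or the real Jacobian, is nonsingular there. Such points persist under perturbations that are small in $C^2$, or in $C^1$, respectively.

**Definition 1.** A pair $(\mu,x)\in\mathbb R\times\mathbb C^n$ is a *US*-eigenpair of $\mathcal C$ if

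$$\mathcal C\bar x^{m-1}=\mu x,\qquad\|x\|=1.\tag{2}$$

Two eigenpairs belong to the same *class* if their eigenvectors are proportional over $\mathbb C$.

With $z=\bar x$, Equation (2) says that $z$ is a critical point of $\operatorname{Re}f$ on the unit sphere of $\mathbb C^n=\mathbb R^{2n}$. In other words, $z$ is a $\mathcal Z$-eigenvector of the real tensor of $\operatorname{Re}f$. This is the reduction used in [4,5].

**Definition 2.** A *US*-eigenpair is *Newton-stable* if this critical point is nondegenerate. We denote by $U(m,n)$ the maximal number of Newton-stable classes of a tensor in $\mathbb{CS}^{[m,n]}$.

This is $\gamma$-Newton-stability [4,6] for some $\gamma>0$. An eigenvector with $\mu=0$ lies on a circle of eigenvectors, so it is never Newton-stable. On $\mathbb P^{n-1}\setminus\{f=0\}$, put

$$\Phi_f([z])=\log|f(z)|^2-m\log\|z\|^2 .$$

**Lemma 1.**

*(i) The Newton-stable classes correspond bijectively to the nondegenerate critical points of $\Phi_f$.*

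*(ii) If there are $N$ such classes, then $\operatorname{Re}f-\frac12\|z\|^2$ has exactly $1+mN$ nondegenerate critical points in $\mathbb C^n$.*

*(iii) If some tensor has $N$ Newton-stable classes, then all tensors in a nonempty open subset of $\mathbb{CS}^{[m,n]}$ have $N$ such classes with pairwise distinct values of $|\mu|$.*

*Proof.* Near a point where $f\ne0$, write $z=te^{\mathbf i\theta}s(\xi)$. Here $t>0$, $\xi\in\mathbb P^{n-1}$, and $s(\xi)$ is a smooth unit representative with $h(\xi):=f(s(\xi))>0$. Then $\operatorname{Re}f=t^mh(\xi)\cos m\theta$ and $\Phi_f=2\log h$.

On the sphere $t=1$, the critical points are given by $\sin m\theta=0$ and $dh=0$. The Hessian there is $\pm\operatorname{diag}(-m^2h,\operatorname{Hess}h)$, which proves (i).

In (ii), the origin is a nondegenerate critical point. Every other critical point satisfies $mf(z)=\|z\|^2\ne0$, and is given by $\cos m\theta=1$, $mt^{m-2}h=1$ and $dh=0$. This yields $m$ points above each critical point of $h$, with Hessian $\operatorname{diag}(m-2,\,-m^2t^mh,\,t^m\operatorname{Hess}h)$.

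For (iii), the critical points $p_1,\dots,p_N$ depend smoothly on $f$. The derivative of the critical value $\log\mu_j^2$ in the direction of a form $\varphi$ is $2\operatorname{Re}(\varphi/f)(p_j)$. For $j\ne l$, we can choose $\varphi$ so that $\varphi/f$ equals $1$ at $p_j$ and $0$ at $p_l$. Hence the condition $|\mu_j|=|\mu_l|$ locally defines a closed nowhere dense set. ∎

Equation (2) also makes sense for an arbitrary complex tensor $\mathcal A$ of order $m$ and dimension $n$. Its classes with $\mu\ne0$ correspond to the fixed points of

$$G([z])=\big[\,\overline{\mathcal Az^{m-1}}\,\big].$$

We denote by $V(m,n)$ the maximal number of nondegenerate fixed points of such a map.

### 2.2 | The Bézout bound and a perturbation lemma

The next lemma follows the argument of [9].

**Lemma 2.** *Both $U(m,n)$ and $V(m,n)$ are at most $B(m,n)$.*

*Proof.* The points being counted persist under perturbation. So, in both cases, we may assume that $F(z)=\mathcal Az^{m-1}$ vanishes only at the origin. The polynomial map $E(z)=\overline{F(\overline{F(z)})}$ is homogeneous of degree $(m-1)^2$ and also vanishes only at the origin. Therefore $E(z)=z$ has no solutions at infinity, and it has at most $(m-1)^{2n}$ solutions.

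The line of each class contains a nonzero solution of $F(z)=\bar z$. It then contains $(m-1)^2-1=m(m-2)$ nonzero solutions of $E(z)=z$. ∎

A submanifold $R$ of critical points of a smooth function is a *nondegenerate critical manifold* if the kernel of the Hessian at each point of $R$ is the tangent space of $R$. The following standard fact is proved in the Appendix.

**Lemma 3.** *Let $\Psi_0$ and $\Psi_1$ be smooth real functions on a manifold, and let $R$ be a nondegenerate critical manifold of $\Psi_0$. If $\Psi_1|_R$ has $N<\infty$ given nondegenerate critical points, then $\Psi_0+\varepsilon\Psi_1$ has at least $N$ nondegenerate critical points for all small $\varepsilon>0$.*

## 3 | SYMMETRIC TENSORS WITH MANY *US*-EIGENPAIRS

In this section, we prove the lower bounds. We first show that a symmetric tensor of order $m$ can enforce polynomial constraints of degree $m/2$ without extra variables for Lagrange multipliers.

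**Theorem 1.** *Let $k\le n-1$. Let $g,H_1,\dots,H_c$ be polynomials on $\mathbb C^k$ with $\deg g\le m$ and $\deg H_j\le m/2$, and let $Q$ be a positive semidefinite Hermitian form. Let $Y$ be the complex manifold of common zeros of the $H_j$ at which their differentials are independent. If $(\operatorname{Re}g-Q)|_Y$ has at least $N$ nondegenerate critical points, then $U(m,n)\ge N$.*

*Proof.* Near a point of $Y$, the $H_j$ form part of a holomorphic coordinate system. So $Y$ is a nondegenerate critical manifold of $\operatorname{Re}\sum_jH_j^2$. By Lemma 3, for small $\delta>0$ the function

$$\operatorname{Re}\tilde g-Q,\qquad\tilde g=g+\delta^{-1}\sum_jH_j^2,$$

has $N$ nondegenerate critical points in $\mathbb C^k$. Moreover, $\deg\tilde g\le m$.

Adjoin $n-1-k$ further variables and add their squared moduli to $Q$. Next add a small positive definite form to $Q$, and make a complex linear change of variables. These operations preserve the $N$ points. We may therefore assume that $\operatorname{Re}\tilde g(\zeta)-\|\zeta\|^2$ has $N$ nondegenerate critical points in $\mathbb C^{n-1}$.

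For $t>0$, let $f_t$ be the form of degree $m$ in $n$ variables determined by

$$f_t(1,t\zeta)=1+\tfrac m2t^2\tilde g(\zeta).$$

As $t\to0$,

$$\frac{\Phi_{f_t}([1:t\zeta])}{mt^2}\longrightarrow\operatorname{Re}\tilde g(\zeta)-\|\zeta\|^2$$

in $C^2$ on compact sets. The result follows from Lemma 1(i). ∎

We now construct the constraints. Let $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$, and let $\arg:(\mathbb C^*)^r\to\mathbb T^r$ act componentwise. For an integer $r\times r$ matrix $A$, let $\zeta^A$ be the vector with components $\prod_j\zeta_j^{A_{ij}}$. For $x\in\mathbb R^r$, let $t^{-x}\zeta$ be the vector with components $t^{-x_j}\zeta_j$.

**Definition 3.** An *amplifier* of width $r$ and degree $d$ consists of the following data:

- a family $K^t=(K_1^t,\dots,K_r^t)$, $t>0$, of polynomials of total degree at most $d$ in $(y,z)\in\mathbb C^r\times\mathbb C^r$;
- finitely many pairwise distinct vectors $x_\tau\in\mathbb R^r$;
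- nonsingular integer matrices $A_\tau$ and $B_\tau$.

We require the following for each $\tau$ and $i$. After division by a signed power of $t$ and a monomial in $(y,\zeta)$, the expression $K_i^t(y,t^{-x_\tau}\zeta)$ is a polynomial in $t$ with Laurent polynomial coefficients. Its value at $t=0$ is the $i$th component of

$$\zeta^{A_\tau}-y^{B_\tau}.\tag{3}$$

The *gain* of the amplifier is $W=\sum_\tau|\det B_\tau|$.

**Lemma 4.**

*(i) For $r\ge2$ and $d\ge1$, there is an amplifier of width $r$, degree $d$ and gain $d^{2r-1}$.*

*(ii) For $q\ge1$, there is an amplifier of width $1$, degree $2q$ and gain $q^2$.*

*Proof.* (i) Consider the vectors $a\in\mathbb Z_{\ge0}^r$ with $a_1+\dots+a_r=d$. Put $s_0=0$ and $s_j=a_1+\dots+a_j$ for $1\le j\le r-1$. This identifies them with the lattice points of

$$\Delta=\{s\in\mathbb R^{r-1}:0\le s_1\le\dots\le s_{r-1}\le d\}.$$

The hyperplanes $s_j-s_i\in\mathbb Z$, $0\le i<j\le r-1$, define the Freudenthal triangulation [18]. Each of its simplices has vertices

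$$v,\quad v+e_{\pi(1)},\quad\dots,\quad v+e_{\pi(1)}+\dots+e_{\pi(r-1)}$$

for a lattice point $v$ and a permutation $\pi$, and contains no other lattice point. The facets of $\Delta$ lie in these hyperplanes. Comparing volumes shows that $\Delta$ is the union of $d^{r-1}$ simplices $\tau$.

Give $a$ the color $s_1+\dots+s_{r-1}$ modulo $r$. Then each $\tau$ has exactly one vertex $a^{\tau,i}$ of each color $i=1,\dots,r$. Define

$$w(a)=\sum_{0\le i<j\le r-1}(s_j-s_i)^2,\qquad K_i^t(y,z)=\sum_{a\text{ of color }i}t^{w(a)}z^a-y_i^d.\tag{4}$$

A simplex $\tau$ is given by inequalities $k_{ij}\le s_j-s_i\le k_{ij}+1$ with integers $k_{ij}$. The function

$$w_\tau(a)=\sum_{i<j}(s_j-s_i-k_{ij})(s_j-s_i-k_{ij}-1)$$

takes nonnegative integer values on lattice points, and among them it vanishes exactly at the vertices of $\tau$.

The difference $w-w_\tau$ is affine on the hyperplane $\sum_ja_j=d$. It therefore equals $x_\tau^Ta$ for some $x_\tau\in\mathbb R^r$. The vectors $x_\tau$ are distinct because the functions $w_\tau$ are distinct. Now

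$$K_i^t(y,t^{-x_\tau}\zeta)=\sum_{a\text{ of color }i}t^{w_\tau(a)}\zeta^a-y_i^d,$$

which equals $\zeta^{a^{\tau,i}}-y_i^d$ at $t=0$.

The rows $a^{\tau,i}$ of $A_\tau$ are affinely independent and lie in a hyperplane missing the origin, so $A_\tau$ is nonsingular. Since $B_\tau=dI$, the gain is $d^{r-1}d^r$.

(ii) Let $\beta_l=0$ for even $l$ and $\beta_l=q$ for odd $l$. Put

$$K^t(y,z)=\sum_{l=0}^q(-1)^lt^{l^2}z^ly^{\beta_l},\qquad x_j=2j+1\quad(0\le j<q).$$

We have $l^2-lx_j=(l-j)(l-j-1)-j(j+1)$. After division by $t^{-j(j+1)}$, only the terms $l=j$ and $l=j+1$ survive at $t=0$. Up to a signed monomial, their sum is $\zeta-y^{\pm q}$. The gain is $q\cdot q$. ∎

The next lemma shows that gains multiply when amplifiers are connected in a chain.

**Lemma 5.** *Take an amplifier of width $r$ and gain $W$, and let $L\ge0$. There exist $t_1,\dots,t_L>0$ and a compact smooth $r$-dimensional manifold $T\subset(\mathbb C^*)^{r(L+1)}$, without boundary and possibly disconnected, with the following properties.*

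*(i) At every point $(y^{(0)},\dots,y^{(L)})$ of $T$,*

$$|y_i^{(0)}|=1\quad(1\le i\le r),\qquad K^{t_j}(y^{(j-1)},y^{(j)})=0\quad(1\le j\le L),\tag{5}$$

*and the Jacobian of the $j$th system with respect to $y^{(j)}$ is nonsingular.*

*(ii) The map $\arg y^{(0)}:T\to\mathbb T^r$ is a local diffeomorphism.*

*(iii) The map $\arg y^{(L)}:T\to\mathbb T^r$ is a smooth covering with $W^L$ sheets.*

*Proof.* For $L=0$, take the unit torus. Suppose that $T$ has been constructed for $L$. For each $\tau$, let

$$S_\tau=\{(p,\zeta)\in T\times(\mathbb C^*)^r:\ \zeta^{A_\tau}=y^{(L)}(p)^{B_\tau}\}.$$

The map $\zeta\mapsto\zeta^{A_\tau}$ is a finite holomorphic covering of $(\mathbb C^*)^r$. Hence $S_\tau$ is a compact manifold covering $T$, and the Jacobian of (3) with respect to $\zeta$ is nonsingular on it.

The equation of $S_\tau$ splits into

$$A_\tau\arg\zeta=B_\tau\arg y^{(L)}(p),\qquad A_\tau\log|\zeta|=B_\tau\log|y^{(L)}(p)|.\tag{6}$$

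The first relation shows that $\arg\zeta:S_\tau\to\mathbb T^r$ is a local diffeomorphism. For a prescribed value of $\arg\zeta$, it is satisfied by exactly $|\det B_\tau|W^L$ points $p$. The second relation then determines $|\zeta|$ uniquely. So $\arg\zeta$ is a covering with $|\det B_\tau|W^L$ sheets.

Apply the implicit function theorem to the rescaled equations of Definition 3. By compactness and local uniqueness, there is a smooth family $\zeta_t:S_\tau\to(\mathbb C^*)^r$ with $\zeta_0(p,\zeta)=\zeta$ such that, for small $t>0$,

$$K^t\big(y^{(L)}(p),\,t^{-x_\tau}\zeta_t(p,\zeta)\big)=0.$$

Since $\zeta_t\to\zeta_0$ in $C^1$, the following hold for small $t>0$:

- the Jacobian in the new variable remains nonsingular;
- the map $(p,\zeta)\mapsto(p,t^{-x_\tau}\zeta_t)$ is an embedding;
- the map $\arg\zeta_t$ is a covering with $|\det B_\tau|W^L$ sheets.

The components of $\zeta_t$ are bounded away from $0$ and $\infty$, and the $x_\tau$ are distinct. So the images of these embeddings are disjoint for small $t$. Fix such a value $t_{L+1}$, and take the union of the images as the new manifold.

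This manifold covers $T$, which gives (ii). Multiplication by $t^{-x_\tau}$ does not change arguments, so summing over $\tau$ gives (iii) with $W^{L+1}$ sheets. ∎

By (i) and (ii), the manifold $T$ is open in the solution set of (5). We can now prove the main theorem.

**Theorem 2.** *For all $m\ge3$ and $n\ge2$,*

$$U(m,n)\ge\lfloor m/2\rfloor^{\,2n-6\sqrt n-4},\qquad V(m,n)\ge(m-1)^{\,2n-6\sqrt n-4}.$$

*Proof.* The form $z_1^m$ shows that $U,V\ge1$. We may therefore assume that the exponent is positive, so that $n\ge13$. For $U$ we may also assume that $m\ge4$. Put

$$r=\lceil\sqrt n/3\rceil\ge2,\qquad L=\lfloor(n-1)/r\rfloor-3.$$

Then $r(L+3)\le n-1$ and

$$(2r-1)L\ge(2r-1)\Big(\frac nr-4\Big)=2n-8r-\frac nr+4\ge2n-6\sqrt n-4.\tag{7}$$

In particular, $L\ge1$. Let $d=\lfloor m/2\rfloor$ for $U$ and $d=m-1$ for $V$, so that $d\ge2$. Apply Lemma 5 to the amplifier (4). By Lemma 5(iii), there are exactly

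$$N=2^rd^{(2r-1)L}$$

points of $T$ at which $\operatorname{Im}y^{(L)}=0$. At each of them, the differential of $\operatorname{Im}y_i^{(L)}$ is $\pm|y_i^{(L)}|$ times that of $\arg y_i^{(L)}$. They are thus nondegenerate zeros of $\operatorname{Im}y^{(L)}:T\to\mathbb R^r$.

Choose $\omega$ with $|\omega|=1$ that differs from all coordinates $y_i^{(0)}$ of these points. Introduce $u\in\mathbb C^r$ and the equations

$$y_i^{(0)}(u_i+\mathbf i)-\omega(u_i-\mathbf i)=0,\qquad1\le i\le r.\tag{8}$$

They identify the real $u_i$-axis with the unit circle minus $\omega$. Write $y=(y^{(0)},\dots,y^{(L)})$, and let $H(u,y)$ be the list of the polynomials in (8) and the polynomials $K^{t_j}$ in (5). It consists of $r(L+1)$ polynomials of degree at most $d$.

At our $N$ points, $\partial H/\partial y$ is block triangular and nonsingular. Hence $u$ is a local holomorphic coordinate on $\{H=0\}$, in which $T$ is given by $\operatorname{Im}u=0$. It follows that these points are nondegenerate solutions of

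$$H(u,y)=0,\qquad\operatorname{Im}u=0,\qquad\operatorname{Im}y^{(L)}=0.\tag{9}$$

*The symmetric case.* Introduce further variables $v\in\mathbb C^r$, making $r(L+3)\le n-1$ variables in total. Put

$$g=\sum_{i=1}^r\big(u_i^2+v_i^2-\mathbf i\varepsilon v_iy_i^{(L)}\big),\qquad Q=\|u\|^2+\|v\|^2.$$

We work on the part of $\{H=0\}$ where $(u,v)$ are local coordinates. For $\varepsilon=0$,

$$\operatorname{Re}g-Q=-2\|\operatorname{Im}u\|^2-2\|\operatorname{Im}v\|^2,$$

and this function has the nondegenerate critical manifold $\{\operatorname{Im}u=\operatorname{Im}v=0\}$.

On that manifold, the coefficient of $\varepsilon$ is $\sum_iv_i\operatorname{Im}y_i^{(L)}$. Each of the $N$ solutions of (9), together with $v=0$, is a critical point of this coefficient. Its Hessian there is

$$\begin{pmatrix}0&J^T\\J&0\end{pmatrix},\qquad J=\frac{\partial\operatorname{Im}y^{(L)}}{\partial u},$$

and $J$ is nonsingular. Lemma 3 and Theorem 1 give $U(m,n)\ge N$.

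*The general case.* For nonzero real $\delta$ and $\varepsilon$, consider

$$\bar u=u+\mathbf i\varepsilon y^{(L)},\qquad\bar y=\delta^{-1}H(u,y).\tag{10}$$

An invertible real linear transformation of the equations turns (10) into

$$H(u,y)-\delta\bar y=0,\qquad2\operatorname{Im}u+\varepsilon\operatorname{Re}y^{(L)}=0,\qquad\operatorname{Im}y^{(L)}=0.$$

This is a perturbation of (9), so it has $N$ nondegenerate solutions for small $\delta$ and $\varepsilon$.

Adjoin variables with equations $\bar z_j=0$ until there are $n-1$ variables. We obtain a system $\bar z=F(z)$ with $\deg F\le m-1$. Choose $\mathcal A$ so that

$$\mathcal A(z_0,z)^{m-1}=z_0^{m-1}\big(1,F(z/z_0)\big).$$

In the chart $z_0=1$, the map $G$ is $z\mapsto\overline{F(z)}$. Hence $V(m,n)\ge N$.

In both cases, (7) completes the proof. ∎

**Corollary 1.** *For every $m\ge3$, the limit $\rho(m)=\lim_{n\to\infty}U(m,n)^{1/n}$ exists, and*

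$$\lfloor m/2\rfloor^2\le\rho(m)\le(m-1)^2,\qquad\lim_{n\to\infty}V(m,n)^{1/n}=(m-1)^2.$$

*Proof.* Apply Lemma 1(ii) to a sum of two forms in disjoint sets of variables. This shows that the sequence $1+mU(m,n)$ is supermultiplicative in $n$, so the limit exists by Fekete's lemma. The remaining assertions follow from Theorem 2 and Lemma 2. ∎

In small dimensions, the loss of $6\sqrt n$ in the exponent matters. The amplifier of width one avoids it, at the price of a smaller base.

**Theorem 3.** *For all $m\ge4$ and $n\ge3$,*

$$U(m,n)\ge2m\lfloor m/4\rfloor^{2n-4}.$$

*In particular, $\log U(m,n)\sim2n\log m$ when both $m$ and $n$ tend to infinity.*

*Proof.* Let $q=\lfloor m/4\rfloor$, $L=n-2$ and $N=2mq^{2L}$. Apply Lemma 5 to the amplifier of Lemma 4(ii). Then $T$ is a finite union of circles. For $c\in\mathbb C$, consider on $T$ the function

$$\varphi_c=\operatorname{Re}\big((y^{(L)})^m+cy^{(L)}\big).$$

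There are $N$ points of $T$ at which $(y^{(L)})^m$ is real. The signs of $\varphi_0$ at these points alternate along each circle. This remains true for $\varphi_c$ when $c$ is small, so $\varphi_c$ has at least $N$ critical points.

The derivative of $y^{(L)}$ along $T$ never vanishes. Hence the derivative of $\varphi_c$ along $T$, viewed as a function on $\mathbb C\times T$, is a submersion. By Sard's theorem, we can fix a small $c$ for which all critical points of $\varphi_c$ are nondegenerate.

Choose $\omega$ on the unit circle, different from the values of $y^{(0)}$ at these points. Substitute $y^{(0)}=\omega(u-\mathbf i)/(u+\mathbf i)$ into $K^{t_1}$, and multiply by $(u+\mathbf i)^q$. Together with $K^{t_2},\dots,K^{t_L}$, this gives $L$ polynomials of degree at most $2q\le m/2$ in the $n-1$ variables $u,y^{(1)},\dots,y^{(L)}$.

Near the critical points, $u$ is a holomorphic coordinate on their zero set, and $T$ is given by $\operatorname{Im}u=0$. Take

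$$g=u^2+\varepsilon\big((y^{(L)})^m+cy^{(L)}\big),\qquad Q=|u|^2.$$

Then $\operatorname{Re}g-Q=-2(\operatorname{Im}u)^2+\varepsilon\varphi_c$, so Lemma 3 and Theorem 1 give $U(m,n)\ge N$. The last assertion follows by comparison with (1). ∎

By Lemma 1(iii), both lower bounds on $U(m,n)$ hold on nonempty open sets of symmetric tensors, and they hold for the number of distinct positive *US*-eigenvalues. A run of the method of [4] returns at most one eigenpair. On these open sets, the bounds therefore also apply to the number of runs needed to list all *US*-eigenvalues, however the initial vectors are chosen.

## 4 | EXAMPLES

In this section, we give two families for which the maximal number can be determined exactly.

### 4.1 | Third-order tensors

**Example 1.** Let $f=(z_1^m+\dots+z_n^m)/m$. The critical points of $\operatorname{Re}f-\frac12\|z\|^2$ satisfy $z_j^{m-1}=\bar z_j$, so each coordinate is zero or an $m$th root of unity. They are nondegenerate because $(m-1)|z_j|^{m-2}\ne1$.

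By Lemma 1(ii), there are $((m+1)^n-1)/m$ Newton-stable classes. Thus $\rho(m)\ge m+1$, which is better than Corollary 1 for $m\le5$. For $m=3$ the count equals $B(3,n)$, and so

$$U(3,n)=\frac{4^n-1}{3}.$$

In particular, $U(3,2)=5$. The fifteen eigenpairs computed in Table 1 of [4] form five classes, which is this maximal number.

### 4.2 | Two-dimensional tensors

The Khavinson–Neumann theorem [12,13] states that $\bar z=R(z)$ has at most $5k-5$ solutions when $R$ is a rational function of degree $k\ge2$.

After a small perturbation and a unitary change of variables, we may assume that $p(z)=f(1,z)$ has $m$ simple roots and that no critical point being counted lies at infinity. The critical points of $\Phi_f$ then satisfy

$$\bar z=\frac{p'(z)}{mp(z)-zp'(z)},$$

whose right-hand side has degree $m-1$. Hence $U(m,2)\le5m-10$.

**Example 2.** Let $m\ge6$, $l=m-2$ and $p(z)=z+z^{m-1}$. With $z=e^{\sigma+\mathbf i\theta}$, we have, up to a constant,

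$$\Phi_f=\log(\cosh l\sigma+\cos l\theta)-m\log\cosh\sigma .$$

The $\theta$-derivative vanishes when $\cos l\theta=\pm1$. At such points the second $\theta$-derivative is nonzero and the mixed derivative is zero. It therefore suffices to count simple zeros of the $\sigma$-derivative.

If $\cos l\theta=1$, the equation is $l\tanh(l\sigma/2)=m\tanh\sigma$. For $\sigma>0$, the quotient $\tanh(l\sigma/2)/\tanh\sigma$ has logarithmic derivative $l/\sinh l\sigma-2/\sinh2\sigma<0$, and it decreases from $l/2$ to $1$. Since $1<m/l<l/2$, there are three simple solutions, including $\sigma=0$.

If $\cos l\theta=-1$, the equation is $l\coth(l\sigma/2)=m\tanh\sigma$. It has two simple solutions, by monotonicity. Altogether there are $5l=5m-10$ Newton-stable classes.

**Example 3.** Let $m=4$ and $p(z)=1+2\sqrt2z^3$. The origin is a nondegenerate critical point. The others lie on the three lines $z=se^{2\pi\mathbf ij/3}$, $s\in\mathbb R$, and are given by

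$$s^3-3s+\sqrt2=(s-\sqrt2)(s^2+\sqrt2s-1)=0.$$

The three roots are real and simple. As in Example 2, the angular second derivative is nonzero and the mixed derivative vanishes. This gives ten Newton-stable classes.

Together, the three examples prove that

$$U(m,2)=5m-10\qquad(m\ge3,\ m\ne5).$$

## 5 | CONCLUSIONS

We have shown that the squaring of the eigenpair count, which appears when the *US*-eigenvalue problem is rewritten over the reals, reflects actual eigenpairs. For fixed order $m$, the maximal number of Newton-stable classes has exponential rate between $(m-1)^2/4$ and $(m-1)^2$. Without symmetry, the rate is exactly $(m-1)^2$.

We have not determined $\rho(m)$ for $m\ge4$. The factor of four arises only from squaring the constraints in Theorem 1. For fixed $n\ge3$, a gap remains between the orders $m^{2n-3}$ and $m^{2n-2}$; for $n=2$, the smaller order is the correct one. The value of $U(5,2)$ is also left open.

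## APPENDIX

*Proof of Lemma 3.* Near one of the given points, choose coordinates $(s,\nu)$ in which $R=\{\nu=0\}$ and the point is $(0,0)$. Since $\Psi_0$ is critical along $R$, we have

$$\Psi_0(s,\nu)=\text{const}+\tfrac12\nu^TM(s,\nu)\nu,$$

where $M$ is smooth and symmetric, and $M(s,0)$ is nonsingular.

Substitute $\nu=\varepsilon\eta$ into the gradient of $\Psi_0+\varepsilon\Psi_1$, and divide by $\varepsilon$. The resulting system in $(s,\eta)$ extends smoothly to $\varepsilon=0$, where it reads

$$\partial_s\Psi_1(s,0)=0,\qquad M(s,0)\eta+\partial_\nu\Psi_1(s,0)=0.$$

This system has a solution with $s=0$. Its Jacobian there is block triangular, with nonsingular diagonal blocks $\partial_s^2\Psi_1(0,0)$ and $M(0,0)$.

By the implicit function theorem, the solution persists and remains nondegenerate for small $\varepsilon$. For $\varepsilon>0$ the substitution is invertible, so we obtain a nondegenerate critical point of $\Psi_0+\varepsilon\Psi_1$. It tends to the given point as $\varepsilon\to0$. The $N$ points obtained in this way are therefore distinct for small $\varepsilon$. ∎
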